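\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Adv}{Adv}

\begin{document}
\title{The Precision Limits of Networked Learning: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much precision network regularization can provide in the distributed least squares scheme of Hong, Garcia and Eksin. With $N$ nodes and independent noise, the long-run error of the ensemble average is the same for a zero penalty and for an infinite one. We show that an intermediate penalty can lower it by a factor of order $\min\{N,K^{1/3}\}$, and by no more, where $K$ is the condition number of the local information rates. We compute the best constant for every $K$ and the exact frontier between speed and precision. In both cases the extremal networks have only two classes of nodes. For positively correlated noise we find the optimal error up to absolute constants. Arbitrary weights, and general exchange rules based on model differences, improve the exponent $1/3$ to exactly $1/2$. Finally, at equal convergence speed and with independent noise, the largest advantage of the network over optimally weighted federated learning in dimension $p$ is of order $\min\{p,N,K^{1/3}\}$.
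\end{abstract}

\section{Introduction}

When data streams are collected at many sites and cannot be pooled, each site can maintain its own model and exchange it with its neighbors. Such a network is usually judged by how closely it imitates a central server. It is also natural to ask whether keeping several different models can produce a \emph{better} estimate than keeping one.

Hong, Garcia and Eksin \cite{HGE} raise this question for linear models with heterogeneous and correlated noise. In their scheme, stochastic gradient with network regularization (SGN), each node descends its own generalized least squares loss plus a quadratic penalty on disagreement with its neighbors. Their upper bound on the error of the ensemble average improves as the penalty $\delta$ grows. It deteriorates with the product $K$ of the condition number and the data rate imbalance. They then argue that, for large $\delta$, the network is slower but more precise than federated learning (FL).

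In this paper we find the limits of this gain in precision, over all graphs, penalties and designs. With independent noise and a simple average, a very large penalty gives the same long-run error as no penalty at all: $1/N$ times that of an isolated node. Any further gain occurs at intermediate penalties, and it requires heterogeneity.

Theorem \ref{thm:reg} shows that the further gain is at most of order $N$. For commuting local Hessians this follows from positivity of the correlations between nodes. That argument is unavailable for general designs, and we replace it by a multiscale comparison with the Green function of the graph.

Theorem \ref{thm:ext} identifies the extremal networks. Every network is dominated, in speed and precision simultaneously, by a complete network with two classes of nodes. Consequently the gain is at most an explicit function $1/\Phi(K)\sim K^{1/3}/3$, which is best possible for every $K$. We also obtain the exact speed--precision frontier. When the noise has correlation at least $\rho\le1/2$ across nodes, the smallest achievable error, relative to an isolated node, is of order
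\[
\frac1{N^2}+\frac1N\Big(\frac{1+N\rho}{K}\Big)^{1/3}+\frac{\rho}{\sqrt K}.
\]
Theorem \ref{thm:rel} allows arbitrary weights, as well as nonlinear exchange rules with memory. The largest gain is then exactly $(1+\sqrt K)^2/(4\sqrt K)$.

Any constant step size method can be made more precise by slowing it down. Theorem \ref{thm:fl} therefore compares SGN with FL at equal speed, and lets the server choose a separate step size for each node. The network retains an advantage that can be arbitrarily large. Its supremum is exactly $1/\Phi(K)$, and its order is $\min\{p,N,K^{1/3}\}$ when the dimension and the network size are also limited.

Three lines of earlier work are close to ours. The first concerns network independence, the principle that decentralized stochastic gradient methods asymptotically match centralized ones \cite{POP}. Versini, Mangold and Dieuleveut \cite{VMD} show that, to first order in the step size $\gamma$, the stationary variance scales as $1/N$ and does not depend on the graph. Their mixing matrix is fixed, which corresponds to $\delta$ of order $1/\gamma$. Nassif, Vlaski, Richard and Sayed \cite{NVRS} allow a finite penalty and approximate the steady-state error of the local models, with a remainder that is of first order in $\gamma$ unless the penalty is large. We solve the first-order extremal problem for the ensemble average over all penalties. The answer differs from the strong coupling value by an unbounded factor.

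The second line compares distributed and centralized methods at equal speed. Zhao and Sayed \cite{ZS} show that diffusion can outperform unweighted centralized LMS, the gain coming from optimized combination weights. In our examples the network uses equal weights, and it outperforms the server for \emph{every} choice of the server's weights.

The third line concerns noise reduction by coupling \cite{BS,ZCL}. In elastic averaging \cite{ZCL}, a center variable without data forms a moving average of the workers, in the spirit of \cite{PJ}. The poorly informed nodes in our extremal networks play this role, so the filtering mechanism is not new. To our knowledge, its sharp limits and the optimality of two classes are new. The proofs draw on Kato's inequality \cite{Kato,KMR}, quadrature bounds for resolvents \cite{GM}, and Gaussian filtering \cite{KB}. We prove the versions that we need.

To summarize, we give lower bounds on the error of SGN in terms of network size, heterogeneity, correlation and speed, each with a matching construction (Sections 3.1--3.3). We determine the largest advantage over FL at equal speed (Section 3.4), and we evaluate the results on a sensor field (Section 4).

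\section{Data and Processing Model}

\subsection{Data Model}

We use the model of \cite{HGE}. Node $i\in\{1,\dots,N\}$ processes, at rate $\mu_i$, observations
\[
y_{i,k}=X_iw^*+\varepsilon_{i,k}+\Lambda_i\xi_k,\qquad w^*\in\R^p .
\]
The individual noise $\varepsilon_{i,k}$ has covariance $\sigma_i^2I$, with $\sigma_i>0$, and the common noise $\xi_k$ has covariance $I$. These vectors are centered and mutually independent. Put
\[
\Omega_i=\sigma_i^2I+\Lambda_i\Lambda_i\tp,\qquad H_i=\mu_iX_i\tp\Omega_i^{-1}X_i,\qquad \bar H=\frac1N\sum_iH_i .
\]
We call $H_i$ the \emph{information rate} of node $i$. Fix $0\le\kappa<\eta$ such that
\[
\kappa I\preceq H_i\preceq\eta I\quad\text{for all }i,\qquad K:=\eta/\kappa\in(1,\infty].
\]
The data rates are absorbed into $H_i$, so $K$ plays the role of $\mu'\eta/(\mu\kappa)$ in \cite{HGE}. We write $\bar\kappa=\lambda_{\min}(\bar H)$.

\subsection{Stochastic Gradient with Network Regularization}

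The network has edge weights $a_{ij}=a_{ji}\ge0$, node weights $\hat\alpha_i>0$, penalty $\delta\ge0$, exchange rate $\beta$ and step size $\gamma$. As in \cite{HGE}, the object of analysis is the continuous time form of SGN, started at a deterministic point:
\begin{align}
dw_{i,t}&=-\Big[H_i(w_{i,t}-w^*)+\delta\beta\sum_j\hat\alpha_ja_{ij}(w_{i,t}-w_{j,t})\Big]dt+dM_{i,t},\label{sde}\\
dM_{i,t}&=\sqrt{\gamma\mu_i}\,X_i\tp\Omega_i^{-1}(\sigma_i\,dB_{i,t}+\Lambda_i\,dB_t).\nonumber
\end{align}
Here $B_1,\dots,B_N,B$ are independent standard Brownian motions. The ensemble average is $\hat w_t=\sum_i\alpha_iw_{i,t}$, with $\alpha_i=\hat\alpha_i/\sum_j\hat\alpha_j$. \emph{Except in Theorem \ref{thm:rel}, we use the simple average $\hat\alpha_i=1$.}

The stacked noise has covariance $\gamma\Gamma\,dt$, whose blocks are
\[
\Gamma_{ij}=1_{\{i=j\}}Q_i+C_iC_j\tp,\qquad Q_i=\mu_i\sigma_i^2X_i\tp\Omega_i^{-2}X_i,\qquad C_i=\sqrt{\mu_i}X_i\tp\Omega_i^{-1}\Lambda_i .
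\]
The generalized least squares weighting gives $\Gamma_{ii}=H_i$. For $\rho\in[0,1)$ we consider two conditions.
\begin{itemize}
\item[(B$_\rho$)] \emph{Bounded common noise:} $\Lambda_i\Lambda_i\tp\preceq\rho\,\Omega_i$ for all $i$.
\item[(A$_\rho$)] \emph{Aligned common noise along a unit vector $u$:} $H_iu=h_iu$ for some scalars $h_i$, and $u\tp\Gamma_{ij}u\ge\rho\sqrt{h_ih_j}$ for all $i\ne j$.
\end{itemize}
Every instance satisfies (B$_\rho$) for some $\rho<1$, and (B$_0$) means independent noise. Condition (A$_\rho$) holds for some $\rho\ge0$ when the nodes differ only in their data rates. It also holds in sensor models with $X_i=I$ and nonnegative diagonal $\Lambda_i$.

\section{Convergence Analysis}

The regularity and consistency measures of \cite{HGE} are
\[
\bar V_t=\frac12\sum_i\alpha_i\norm{w_{i,t}-\hat w_t}^2,\qquad U_t=\frac12\norm{\hat w_t-w^*}^2 .
\]
For a unit vector $u\in\R^p$, define the normalized long-run error
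\[
\cE(u)=\frac2\gamma\lim_{t\to\infty}\E\big[(u\tp(\hat w_t-w^*))^2\big].
\]
Let $\bar\cE$ be its mean over an orthonormal basis, so that $\lim_t\E[U_t]=\gamma p\,\bar\cE/4$. An isolated node with $H_i\succ0$ has $\cE(u)=1$.

\subsection{Preliminaries}

Let $L$ be the Laplacian with edge weights $\delta\beta a_{ij}$, and set
\[
H=\diag(H_1,\dots,H_N),\qquad A=H+L\otimes I_p,\qquad r=\lambda_{\min}(A).
\]
The initial error decays at rate $r$, which we call the \emph{speed}. We assume $r>0$. Since $A$ and $H$ agree on consensus vectors, $\kappa\le r\le\bar\kappa$. Given $u$, put $v=N^{-1/2}\one\otimes u$ and $x(t)=e^{-tA}v$. Time integrals without limits are over $(0,\infty)$.

\begin{lemma}\label{lem:base}
We have
\begin{equation}\label{rep}
\cE(u)=\frac2N\int x\tp\Gamma x\,dt,\qquad 2\int x\tp Hx\,dt=1-2\int x\tp(L\otimes I)x\,dt .
\end{equation}
Under {\rm(B$_\rho$)}, $(1-\rho)H\preceq\Gamma\preceq(1-\rho+N\rho)H$, and hence $\cE(u)\le\frac{1-\rho}N+\rho$. Under {\rm(B$_0$)}, $\cE(u)=1/N$ at $\delta=0$, and $\cE(u)\to1/N$ as $\delta\to\infty$ on a connected graph.
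\end{lemma}

\begin{proof}
The first identity is the It\^o isometry. The second follows by integrating $\frac{d}{dt}\norm x^2=-2x\tp Ax$. Under (B$_\rho$) we have $C_iC_i\tp\preceq\rho H_i$ and $Q_i=H_i-C_iC_i\tp$. The block matrix $(C_iC_j\tp)$ lies between $0$ and $N\diag(C_iC_i\tp)$, which gives the bounds on $\Gamma$. The last statements follow from \eqref{rep} and fact (P4) of the appendix.
\end{proof}

We now ask how far below this baseline the error can go.

\subsection{Regularity}

Under (B$_0$), the stationary covariance $S$ of the stacked models satisfies $AS+SA=\gamma H$. Therefore
\begin{equation}\label{total}
\lim_t\E[\bar V_t+U_t]=\frac{\tr S}{2N}=\frac{\gamma}{4N}\tr(A^{-1}H)\ge\frac{\gamma p}{4N}.
\end{equation}
The inequality holds because $A^{-1}H$ has nonnegative eigenvalues and fixes every consensus vector. Any gain in consistency over the baseline thus requires disagreement among the nodes. The next result limits how much of this disagreement can cancel in the average.

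\begin{theorem}\label{thm:reg}
There is an absolute constant $c_0>0$ such that, under {\rm(B$_\rho$)},
\[
\bar\cE\ \ge\ c_0\,\frac{1-\rho}{N^2}\cdot\frac{\tr(A^{-1}H)}p\ \ge\ c_0\,\frac{1-\rho}{N^2}.
\]
In particular, under {\rm(B$_0$)}, $\lim_t\E[U_t]\ge\frac{c_0}N\lim_t\E[\bar V_t+U_t]$. If the $H_i$ commute, one can take $c_0=1$.
\end{theorem}

\begin{proof} See Appendix \ref{app:reg}. \end{proof}

The constant does not depend on the dimension, the graph, the penalty or the conditioning. The general proof gives $c_0=2^{-49}$, which we have not tried to optimize.

\subsection{Consistency}

We first describe the extremal examples. A \emph{two-class network} is a complete graph with $p=1$, $a_{ij}=1$ and coupling $\ell=\delta\beta N$. A fraction $\varphi$ of its nodes are \emph{fast}, with $h_i=\eta$, and the others are \emph{slow}, with $h_i=\kappa$. The data parameters are
\[
X_i=\sqrt{h_i},\qquad\mu_i=1,\qquad\sigma_i^2=1-\rho,\qquad\Lambda_i=\pm\sqrt\rho .
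\]
Then $H_i=h_i$ and (B$_\rho$) holds. The network is \emph{aligned} if all signs are positive, in which case (A$_\rho$) holds too. It is \emph{balanced} if each class has as many positive as negative signs.

Let $h=\kappa+\varphi(\eta-\kappa)$, and define
\begin{gather}
T=\kappa+\eta+\ell,\qquad D=\kappa\eta+\ell h,\qquad g=T-h,\qquad\theta_0=\sqrt{\kappa\eta},\nonumber\\
r_*(h,\ell)=\tfrac12\big(T-\sqrt{T^2-4D}\big),\nonumber\\
J_1(h,\ell)=\frac{h+\ell}T+\frac{\kappa\eta\,g}{TD}=1-\frac{\ell(h-\kappa)(\eta-h)}{TD},\label{J1}\\
J_2(h,\ell)=\frac{(h+\theta_0)^2D+(D+\theta_0g)^2}{(\sqrt\kappa+\sqrt\eta)^2\,TD}.\nonumber
\end{gather}
We use these formulas for all real $h\in[\kappa,\eta]$ and $\ell\ge0$ with $D>0$, and take limits at $\ell=\infty$. In particular $r_*(h,\infty)=h$ and $J_1(h,\infty)=1$. Put $y=(h+\ell)/T\le1$ and $q=\kappa\eta/D\le1$. Since $J_1=y+qg/T$ and $y+g/T\ge1$,
\begin{equation}\label{yq}
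\max\{y,q\}\le J_1\le y+q .
\end{equation}

\begin{lemma}\label{lem:two}
Let $0<\varphi\le1$. A balanced two-class network has error $\frac{1-\rho}NJ_1$, and an aligned one has error $\frac{1-\rho}NJ_1+\rho J_2$. If $\varphi<1$, the speed is $r_*$.
\end{lemma}

For example, take one fast node, $\kappa=1$ and $\ell=\sqrt\eta\to\infty$. Then $J_1\to1/N$, so the constant $c_0=1$ for commuting designs is optimal.

\begin{theorem}\label{thm:ext}
Consider any network with speed $r$. Let $u$ be a unit vector and $h=u\tp\bar Hu$.
\begin{itemize}
\item[(a)] Under {\rm(B$_\rho$)}, there is $\ell\in[0,\infty]$ such that
\[
r_*(h,\ell)\ge r\qquad\text{and}\qquad\cE(u)\ge\frac{1-\rho}NJ_1(h,\ell).
\]
\item[(b)] Under {\rm(A$_\rho$)} along $u$, there is $\ell\in[0,\infty]$ such that
\[
r_*(h,\ell)\ge r\qquad\text{and}\qquad\cE(u)\ge\frac{1-\rho}NJ_1(h,\ell)+\rho J_2(h,\ell).
\]
\end{itemize}
\end{theorem}

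\begin{proof} See Appendix \ref{app:ext}, which also proves Lemma \ref{lem:two}. \end{proof}

Apart from rounding the class sizes, nothing is gained from other topologies or from intermediate information rates. The search over all networks reduces to two variables.

\begin{corollary}\label{cor:cube}
Define
\[
\Phi(K)=1-\max_{1\le h\le K}\frac{(h-1)(K-h)}{\big(\sqrt K+\sqrt{(K+1)h}\big)^2},\qquad
\Theta(s)=s+2(1-s)\big(\sqrt{s+s^2}-s\big),
\]
with $\Phi(\infty)=0$. Under {\rm(B$_\rho$)}, every network and every unit vector $u$ satisfy
\[
\cE(u)\ge\frac{1-\rho}N\,\Phi(K)\qquad\text{and}\qquad\cE(u)\ge\frac{1-\rho}N\,\Theta(r/\eta).
\]
Neither $\Phi$ nor $\Theta$ can be increased at any point. Moreover, $\Phi(K)\sim3K^{-1/3}$ as $K\to\infty$, and $\Theta(s)\sim2\sqrt s$ as $s\to0$.
\end{corollary}

\begin{proof}
Scale so that $\kappa=1$ and $\eta=K$. Then
\[
\frac{TD}\ell=\frac{K(K+1)}\ell+\ell h+K+(K+1)h\ge\big(\sqrt K+\sqrt{(K+1)h}\big)^2,
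\]
with equality at $\ell^2=K(K+1)/h$. By \eqref{J1}, $\min J_1=\Phi(K)$.

Taking $h=\ell=K^{2/3}$ in \eqref{yq} gives $\Phi(K)\le3K^{-1/3}$. At the minimizer we therefore have $y,q\to0$, so $g\sim T\sim K$ and $D\sim\ell h$. The arithmetic--geometric mean inequality now gives
\[
\Phi(K)=(1+o(1))\Big(\frac hK+\frac\ell K+\frac K{h\ell}\Big)\ge(3+o(1))K^{-1/3}.
\]

For the second bound, apply Theorem \ref{thm:ext} with $\kappa=0$ and scale so that $\eta=1$. For finite $\ell$, the condition $r_*\ge r$ implies $r^2-(1+\ell)r+\ell h\ge0$. Hence
\[
J_1=\frac{h+\ell}{1+\ell}\ge r+(1-r)\frac{\ell^2+r}{\ell^2+\ell}\ge\Theta(r).
\]
Equality holds for $\ell=r+\sqrt{r+r^2}$ and $h=r+r(1-r)/\ell\le1$, and then $r_*=r$. For $\ell=\infty$ we have $J_1=1\ge\Theta(r)$.

In both cases, balanced two-class networks with $\varphi$ tending to its optimal value from above prove sharpness.
\end{proof}

For large $K$, the optimal network has a fraction about $K^{-1/3}$ of fast nodes and coupling about $\kappa K^{2/3}$. The fast nodes fluctuate rapidly, while the slow majority averages these fluctuations over time. We next consider common noise whose signs do not cancel.

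\begin{corollary}\label{cor:three}
Let $N\ge2$, $1<K<\infty$ and $0\le\rho\le1/2$. Over all $N$-node networks with condition number at most $K$ that satisfy {\rm(A$_\rho$)} along $u$,
\[
\inf\cE(u)\ \asymp\ \frac1{N^2}+\frac1N\Big(\frac{1+N\rho}K\Big)^{1/3}+\frac\rho{\sqrt K}.
\]
Under {\rm(B$_0$)}, over arbitrary designs in any given dimension, $\inf\bar\cE\asymp N^{-2}+N^{-1}K^{-1/3}$. The implied constants are absolute.
\end{corollary}

\begin{proof} See Appendix \ref{app:three}. \end{proof}

The last term shows that an error floor proportional to $\gamma$ as $N\to\infty$, as allowed by \cite[Lemma 2]{HGE}, cannot be removed. The middle term shows that correlation can affect the optimal error well before this floor dominates.

We now allow other weights and other forms of exchange. In a \emph{relative rule}, the penalty term in \eqref{sde} is replaced by an input $q_{i,t}\,dt$. The inputs and the output correction $\hat w_t-w_{1,t}$ may be any measurable functionals of the past differences $(w_{j,s}-w_{1,s})_{j\le N,\,s\le t}$. We only require the inputs to be Lipschitz, with linear growth, in the supremum norm, uniformly on bounded time intervals. This class includes SGN with arbitrary weights, directed and time-varying graphs, and nonlinear rules with memory.

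\begin{theorem}\label{thm:rel}
Let $\kappa>0$ and $\Psi(K)=4\sqrt K/(1+\sqrt K)^2$.
\begin{itemize}
\item[(a)] Under {\rm(B$_\rho$)}, every relative rule satisfies, for all $t>0$ and all unit vectors $u$,
\[
\frac2\gamma\,\E\big[(u\tp(\hat w_t-w^*))^2\big]\ge\frac{1-\rho}N\,\Psi(K)\tanh(\kappa t).
\]
\item[(b)] Under {\rm(A$_\rho$)} along $u$, SGN with arbitrary weights satisfies $\cE(u)\ge\big(\frac{1-\rho}N+\rho\big)\Psi(K)$.
\end{itemize}
Both long-run bounds are attained as $\delta\to\infty$ by SGN on two-class networks with $\varphi=1/2$ and $\hat\alpha_i=h_i^{-1/2}$, balanced in (a) and aligned in (b).
\end{theorem}

\begin{proof} See Appendix \ref{app:rel}. \end{proof}

\begin{remark}
The results for the simple average extend to the synchronous recursion, in which $\mu_i=\beta=1$ and the iteration matrix is $I-\gamma A$. For every stable step size, its stationary covariance solves $AS+SA=\gamma\Gamma+\gamma ASA$, and hence dominates that of \eqref{sde}. The lower bounds therefore hold unchanged, and the constructions remain sharp as $\gamma\to0$.
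\end{remark}

\subsection{Comparison with Federated Learning (FL)}

\subsubsection{Federated Learning}

In this section the noise is independent. The server keeps one model and applies step size $\gamma b_i$, with $b_i\ge0$, to the gradients from node $i$:
\[
dw_t=\sum_ib_i\big[-H_i(w_t-w^*)\,dt+dM_{i,t}\big],\qquad F_t=\tfrac12\norm{w_t-w^*}^2 .
\]
Its speed is $\lambda_{\min}(\sum_ib_iH_i)$. If all $b_i$ equal $b$, the stationary covariance is $\gamma bI/2$. The normalized error is then $b$ and the speed is $bN\bar\kappa$.

The comparison in \cite{HGE} takes $b=1$ and $\delta$ large.\footnote{We do not use the lower bound in \cite[Theorem 3]{HGE}. When all gradients are evaluated at the server's model, that bound needs an additional factor $1/N$. For $N$ scalar nodes with $\mu_i=X_i=\sigma_i=1$ and $\Lambda_i=0$ it reads $\gamma N/4$, whereas $\lim_t\E[F_t]=\gamma/4$.} By Lemma \ref{lem:base}, the advantage of the network then tends to $N$, and the server can remove it by choosing $b=1/N$. We ask what advantage survives such tuning.

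\subsubsection{Comparison at Equal Speed}

For a network with speed $r$, define
\[
\Adv=\frac{\inf\big\{\lim_t\E[F_t]:\ b_i\ge0,\ \lambda_{\min}(\sum_ib_iH_i)\ge r\big\}}{\lim_t\E[U_t]}.
\]

\begin{theorem}\label{thm:fl}
Under {\rm(B$_0$)},
\[
\Adv\le\min\Big\{\frac1{\Phi(K)},\ \frac1{\Theta(\bar\kappa/\eta)},\ p,\ \frac N{c_0}\Big\}.
\]
The first bound is the exact supremum over instances with a given $K$. The second is the exact supremum over instances with a given $\bar\kappa/\eta$. Furthermore, there is an instance with at most $N$ nodes, dimension at most $p$ and condition number at most $K$ for which
\[
\Adv\ge\tfrac14\min\{p,N,K^{1/3}\}.
\]
\end{theorem}

\begin{proof} See Appendix \ref{app:fl}. \end{proof}

Thus the network has no advantage in dimension one. In higher dimension it can filter the noise in well-measured directions without slowing the poorly measured direction that determines the speed.

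\begin{remark}
Local steps do not close the gap. Suppose the nodes run separately with step size $\gamma b$ and are reset to their average every $\tau$ time units. Let $P_i=e^{-b\tau H_i}$, with mean $\bar P$. The normalized stationary covariance at the averaging times solves
\[
S=\bar PS\bar P+\frac b{N^2}\sum_i(I-P_i^2).
\]
Since $P_i^2\preceq P_i$, we get $S\succeq\frac bN(I+\bar P)^{-1}\succeq\frac b{2N}I$. On the instances of Appendix \ref{app:fl}, matching the speed forces $b\ge1$. Periodic averaging therefore recovers at most a factor of two, whatever the period.
\end{remark}

\section{Numerical Illustrations}

All values in this section are evaluations of the formulas above.

\subsection{Estimation of a Field}

Consider a simplified version of the sensor example in \cite{HGE}, with $N=20$ sensors on a complete graph and $p=21$ cells. Each sensor measures its own cell with precision $8000$ and every other cell with precision $1$. One cell has no sensor, and the noise is independent. This is the construction of Appendix \ref{app:fl}. The speed equals $1$ for every penalty, and $\Adv=21/(1+20J_1)$. Table \ref{tab:field} shows that the advantage disappears at both extremes of the penalty.

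\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
\toprule
$\ell=\delta\beta N$&$0$&$10$&$100$&$400$&$4000$&$10^5$&$\infty$\\
\midrule
$J_1$&1&0.684&0.220&0.141&0.372&0.930&1\\
$\Adv$&1&1.43&3.89&5.51&2.49&1.07&1\\
\bottomrule
\end{tabular}
\caption{Advantage over the best weighted FL of equal speed.}\label{tab:field}
\end{table}

\subsection{Effects of Heterogeneity}

Table \ref{tab:K} lists the optimal constants. Large gains require substantial heterogeneity. For example, with $K=10$ and independent noise, no graph and no penalty lowers the error of the simple average by more than $19\%$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\toprule
$K$&$10$&$10^2$&$10^3$&$10^4$\\
\midrule
$\Phi(K)$ (simple average)&0.812&0.496&0.264&0.131\\
$\Psi(K)$ (any relative rule)&0.730&0.331&0.119&0.039\\
\bottomrule
\end{tabular}
\caption{The infimum of $N\cE$ under independent noise.}\label{tab:K}
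\end{table}

\section{Conclusions}

Network regularization can make the ensemble average much more precise than a federated model of the same speed. The gain comes from heterogeneous information and an intermediate penalty, and it is limited by a cube-root law with an exact constant.

Our comparison concerns servers that maintain one model with scalar step sizes. It does not cover servers that precondition or average their iterates over time. We have not determined the best value of $c_0$ for noncommuting designs. The largest advantage at equal speed also remains open when SGN uses unequal weights or the noise is correlated.

\appendix
\section{Appendix}

\subsection{Notation}

\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol&Meaning\\
\midrule
$H_i$, $\bar H$&information rate of node $i$, and its network mean\\
$\kappa$, $\eta$, $K$&bounds on the spectra of the $H_i$, and their ratio\\
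$L$, $A$, $r$&scaled Laplacian, drift matrix, speed\\
$\gamma\Gamma$, $\gamma Q_i$&covariance rates of the stacked noise and the individual noise\\
$\rho$&level of common noise\\
$\cE(u)$, $\bar\cE$&normalized long-run errors\\
$\varphi$, $\ell$&fraction of fast nodes and coupling of a two-class network\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical preliminaries}

We use five elementary facts.
\begin{itemize}
\item[(P1)] If $M$ has nonpositive off-diagonal entries, then $e^{-tM}$ is entrywise nonnegative. In particular, so is $(L+s)^{-1}$ for $s>0$.
\item[(P2)] If vectors in a Hilbert space satisfy $|\langle\phi_j,\phi_k\rangle|\le2^{-|j-k|/2}$ for $j,k\in\mathbb Z$, then $\sum_j\langle\phi_j,x\rangle^2\le6\norm x^2$. Indeed, the absolute row sums of the Gram matrix are at most $3+2\sqrt2<6$.
\item[(P3)] If $\phi$ has Laplace transform $(a_1s+a_0)/(s^2+Ts+D)$ with $T,D>0$, then $2\int\phi^2dt=(a_1^2D+a_0^2)/(TD)$.
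\item[(P4)] Let $M,M'\succeq0$ with $M+M'\succ0$. Let $P$ be the orthogonal projection onto $\ker M'$, and let $v\in\ker M'$. As $\delta\to\infty$, $x(t)=e^{-t(M+\delta M')}v$ converges in $L^2(0,\infty)$ to $e^{-tPMP}v$. Indeed, $x\tp(M+\delta M')x\le v\tp Mv$, so $(I-P)x=O(\delta^{-1/2})$ and $(Px)'=-PMPx+O(\delta^{-1/2})$. Also, $x$ decays exponentially, uniformly in $\delta\ge1$.
\item[(P5)] By concavity, $\sqrt s\ge(s+\theta_0)/(\sqrt\kappa+\sqrt\eta)$ for $s\in[\kappa,\eta]$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:reg}}\label{app:reg}

For $x\in\R^{Np}$ with blocks $x_1,\dots,x_N$, write $\Sigma x=\sum_lx_l$.

\subsubsection{The response to an impulse at one node}

\begin{lemma}\label{lem:impulse}
If $b\in\R^{Np}$ is supported on a single node $i$, then
\[
W:=\int\norm{\Sigma e^{-tA}b}^2dt\ \ge\ 2^{-50}R,\qquad R:=b\tp A^{-1}b .
\]
\end{lemma}

\begin{proof}
For $s>0$ put
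\[
z(s)=(A+s)^{-1}b,\qquad\psi(s)=(L+s)^{-1}e_i\in\R^N,\qquad G(s)=\psi_i(s).
\]

\emph{Step 1: comparison with the scalar problem.} Let $|x|\in\R^N$ be the vector of block norms of $x$. We have Kato's inequality
\begin{equation}\label{kato}
(L+s)|x|\le|(A+s)x|\quad\text{entrywise}.
\end{equation}
If $x_l\ne0$, this follows by pairing block $l$ of $(A+s)x$ with $x_l/\norm{x_l}$ and using $H_l\succeq0$ and $L_{lm}\le0$ for $m\ne l$. If $x_l=0$, the left side is nonpositive at $l$.

We draw two consequences:
\begin{equation}\label{dom}
\norm{((A+s)^{-1}x)_i}\le\norm{\psi(s)}\,\norm x,\qquad
\norm{z_l(s)}\le\frac{\norm{z_i(s)}}{G(s)}\,\psi_l(s).
\end{equation}
The first follows from \eqref{kato}, (P1) and Cauchy--Schwarz. For the second, the vector $|z|-\norm{z_i}\psi/G$ vanishes at $i$, and its image under $L+s$ is nonpositive at every other node. It therefore has no positive maximum.

\emph{Step 2: choice of scales.} Since $L\one=0$, the spectral theorem shows that $G$ decreases from $\infty$ to $0$. It also shows that $G'=-\norm\psi^2$ and that $sG(s)$ is nondecreasing and at most $1$. For $k\in\mathbb Z$ define $s_k$ by $G(s_k)=2^k$. Then
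\[
s_{k+1}\le s_k/2,\qquad s_k\le2^{-k}.
\]
Put
\[
d_k=z(s_{k+1})-z(s_k)=\int_{s_{k+1}}^{s_k}(A+s)^{-1}z(s)\,ds,\qquad R_k=b\tp d_k=\int_{s_{k+1}}^{s_k}\norm{z(s)}^2ds .
\]
Then $\sum_kR_k=R$. Writing $d_{k,l}$ for block $l$ of $d_k$, we have
\begin{equation}\label{dk}
d_k\tp Ad_k\le R_k,\qquad\norm{d_{k,i}}\le\sqrt{2^kR_k}.
\end{equation}
The first inequality holds because $d_k=\phi(A)b$ for a function with $0\le\phi(\lambda)\le1/\lambda$. The second follows from \eqref{dom} and Cauchy--Schwarz, since $\int_{s_{k+1}}^{s_k}\norm\psi^2ds=2^k$.

\emph{Step 3: an identity between scales.} Substituting $b=(A+s_j)z(s_j)$ in $R_k=b\tp d_k$ gives
\[
R_k=\underbrace{z(s_j)\tp Ad_k}_{\mathrm I_{jk}}
+\underbrace{s_j\sum_l\langle z_l(s_j),d_{k,l}-d_{k,i}\rangle}_{\mathrm{II}_{jk}}
+\underbrace{s_j\langle\Sigma z(s_j),d_{k,i}\rangle}_{\mathrm{III}_{jk}} .
\]
Fix an integer $n\ge1$, and let $\sum'$ denote summation over all pairs with $0\le k-j<n$. The left sides add up to $nR$.

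Each $\mathrm I_{jk}$ is nonnegative by the spectral theorem, and $\sum_{k\ge j}d_k=s_jA^{-1}z(s_j)$. Since $\norm{z(s)}$ is nonincreasing,
\[
\sum_{k\ge j}\mathrm I_{jk}=s_j\norm{z(s_j)}^2\le2(s_j-s_{j+1})\norm{z(s_j)}^2\le2R_j .
\]
Thus $\sum'\mathrm I_{jk}\le2R$.

For the second term, define $\chi_k\in\R^N$ by $\chi_{k,l}=\norm{d_{k,l}-d_{k,i}}$. The triangle inequality on each edge and \eqref{dk} give $\chi_k\tp L\chi_k\le R_k$. Since $\chi_{k,i}=0$, we have $s\psi(s)\tp\chi_k=-\psi(s)\tp L\chi_k$. Hence, by \eqref{dom},
\[
|\mathrm{II}_{jk}|\le\zeta_j\,|\langle\phi_j,L^{1/2}\chi_k\rangle|,\qquad
\zeta_j=2^{-j/2}\norm{z_i(s_j)},\quad\phi_j=2^{-j/2}L^{1/2}\psi(s_j).
\]
The spectral theorem gives $0\le\psi(s)\tp L\psi(s')\le\min\{G(s),G(s')\}$. So (P2) applies to the $\phi_j$, and $\sum_j\langle\phi_j,L^{1/2}\chi_k\rangle^2\le6R_k$. Also $z(s_j)=\sum_{k<j}d_k$, so \eqref{dk} gives $\zeta_j\le\sum_{m\ge1}2^{-m/2}\sqrt{R_{j-m}}$. By Young's convolution inequality, $\sum_j\zeta_j^2\le(1+\sqrt2)^2R\le6R$. Cauchy--Schwarz now yields
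\[
{\sum}'\,|\mathrm{II}_{jk}|\le\sqrt{6nR}\,\sqrt{6R}=6\sqrt n\,R .
\]

For the third term, put $\omega_j=\sqrt{s_j}\,\norm{\Sigma z(s_j)}$. The functions $\sqrt{s_j}e^{-s_jt}$ have inner products $\sqrt{s_js_k}/(s_j+s_k)\le2^{-|j-k|/2}$ in $L^2(0,\infty)$. Since $\Sigma z$ is the Laplace transform of $\Sigma e^{-tA}b$, applying (P2) to each coordinate gives $\sum_j\omega_j^2\le6W$. By \eqref{dk} and $s_j\le2^{-j}$, we have $|\mathrm{III}_{jk}|\le2^{(k-j)/2}\omega_j\sqrt{R_k}$. Therefore
\[
{\sum}'\,|\mathrm{III}_{jk}|\le\sum_{m=0}^{n-1}2^{m/2}\sqrt{6WR}\le6\cdot2^{n/2}\sqrt{WR}.
\]

Altogether, $(n-2-6\sqrt n)R\le6\cdot2^{n/2}\sqrt{WR}$. With $n=49$ this gives $W\ge\frac{25}{36}2^{-49}R\ge2^{-50}R$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:reg}}

Diagonalizing each block, write $H=\sum_mb_mb_m\tp$, where each $b_m$ is supported on one node. Sum \eqref{rep} over an orthonormal basis, and use $\Gamma\succeq(1-\rho)H$ and Lemma \ref{lem:impulse}:
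\[
p\,\bar\cE\ge\frac{2(1-\rho)}{N^2}\sum_m\int\norm{\Sigma e^{-tA}b_m}^2dt\ge2^{-49}\,\frac{1-\rho}{N^2}\tr(A^{-1}H).
\]
The other general statements follow from $\tr(A^{-1}H)\ge p$ and \eqref{total}.

If the $H_i$ commute, we may treat each common eigenvector separately, so let $p=1$. By (P1),
\[
x_i(t)^2=\frac1N\Big(\sum_j(e^{-tA})_{ij}\Big)^2\ge\frac1N(e^{-2tA})_{ii}.
\]
Hence
\begin{equation}\label{scalar}
2\int x\tp Hx\,dt\ge\frac1N\tr(A^{-1}H)\ge\frac1N,
\end{equation}
which gives $c_0=1$. \qed

\subsection{Proofs of Lemma \ref{lem:two} and Theorem \ref{thm:ext}}\label{app:ext}

\subsubsection{Reduction to a spectral measure}

Let $\nu$ be the spectral measure of $A$ at $v$, a probability measure on $[r,\infty)$. Put
\[
f(t)=v\tp x(t)=\int e^{-\lambda t}d\nu(\lambda).
\]
Since $Av=Hv$, we have $v\tp Hx=-f'$ and $v\tp Av=h$. If $h>\kappa$, Cauchy--Schwarz for the semidefinite form $H-\kappa I$ gives
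\[
x\tp Hx\ge\kappa\norm x^2+\frac{(f'+\kappa f)^2}{h-\kappa}.
\]
Using $\norm{x(t)}^2=f(2t)$, we obtain
\begin{equation}\label{F1}
2\int x\tp Hx\,dt\ge\mathcal F_1(\nu):=\kappa\int f\,dt+\frac2{h-\kappa}\int(f'+\kappa f)^2dt .
\end{equation}

Under (A$_\rho$), (P1) shows that $x=\pi\otimes u$ with $\pi(t)\in\R^N$ nonnegative. Hence
\begin{equation}\label{al}
x\tp\Gamma x\ge(1-\rho)\,x\tp Hx+\rho\Big(\sum_i\sqrt{h_i}\,\pi_i\Big)^2 .
\end{equation}
By (P5),
\begin{equation}\label{F2}
\frac2N\int\Big(\sum_i\sqrt{h_i}\,\pi_i\Big)^2dt\ge\mathcal F_2(\nu):=\frac{2\int(\theta_0f-f')^2dt}{(\sqrt\kappa+\sqrt\eta)^2}.
\end{equation}
Thus
\begin{equation}\label{comb}
\cE(u)\ge\mathcal F(\nu):=\frac{1-\rho}N\mathcal F_1(\nu)+\rho'\mathcal F_2(\nu),
\end{equation}
where $\rho'=0$ in case (a) of the theorem and $\rho'=\rho$ in case (b).

\subsubsection{Proof of Lemma \ref{lem:two}}

Put $c=\sqrt{(h-\kappa)(\eta-h)}$. In a two-class network, $x(t)$ is constant on each class. For $\varphi<1$, the restriction of $A$ to such vectors is, in a suitable orthonormal basis starting with $v$,
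\begin{equation}\label{Astar}
A_*=\begin{pmatrix}h&c\\c&g\end{pmatrix},\qquad\tr A_*=T,\quad\det A_*=D .
\end{equation}
The other eigenvalues of $A$ lie in $\{\kappa+\ell,\eta+\ell\}$. Since $L\preceq\ell I$, we have $r_*\le\kappa+\ell$, so the speed is $r_*$.

On the class-constant vectors, $H-\kappa I$ has rank one, so \eqref{F1} is an equality. In the aligned case, \eqref{al} and \eqref{F2} are equalities as well. In the balanced case, $x\tp\Gamma x=(1-\rho)x\tp Hx$.

Let $\nu_*$ be the spectral measure of $A_*$ at $e_1$, with associated function $f_*$. For $\varphi=1$ we have $c=0$, and $\nu_*$ is still the spectral measure of $A$ at $v$. The Laplace transforms of $f_*$ and $-f_*'$ are
\begin{equation}\label{lap}
\frac{s+g}{s^2+Ts+D}\qquad\text{and}\qquad\frac{hs+D}{s^2+Ts+D}.
\end{equation}
Fact (P3) gives $\mathcal F_2(\nu_*)=J_2$. Using $D-\kappa g=(h-\kappa)(\ell+\kappa)$, it also gives
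\[
\mathcal F_1(\nu_*)=\frac{\kappa g}D+\frac{(h-\kappa)D+(\ell+\kappa)(D-\kappa g)}{TD}=\frac{(h+\ell)D+\kappa\eta g}{TD}=J_1 .
\]
These two evaluations hold for every real $h\in(\kappa,\eta]$. \qed

\subsubsection{A two-point comparison}

Write $S(s)=\int(\lambda+s)^{-1}d\nu(\lambda)$, and define $S_*$ from $\nu_*$ in the same way. The next lemma is a variant of the two-point Gauss quadrature bound \cite{GM}, with a prescribed crossing point.

\begin{lemma}\label{lem:quad}
Let $b=Av-hv$, and suppose that $0<\norm b\le c$. For every $\theta\ge0$ there is a real $g$ such that $A_*=\left(\begin{smallmatrix}h&c\\c&g\end{smallmatrix}\right)$ satisfies $A_*\succeq rI$ and
\[
S_*(s)\le S(s)\ \text{ for }0\le s\le\theta,\qquad S_*(s)\ge S(s)\ \text{ for }s\ge\theta .
\]
\end{lemma}

\begin{proof}
Let $A_\perp\succeq rI$ be the compression of $A$ to $v^\perp$. For $s>-r$ put $m(s)=b\tp(A_\perp+s)^{-1}b>0$. The Schur complement formula gives $1/S(s)=s+h-m(s)>0$. By Cauchy--Schwarz,
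\[
\Big(\frac1m\Big)'=\frac{\norm{(A_\perp+s)^{-1}b}^2}{m^2}\ge\frac1{\norm b^2}\ge\frac1{c^2}.
\]
Choose $g$ so that $(\theta+g)/c^2=1/m(\theta)$. Then $1/m(s)-(s+g)/c^2$ is nondecreasing and vanishes at $\theta$.

For $-r<s\le\theta$, it follows that $s+g>0$ and
\[
s+h-\frac{c^2}{s+g}\ge s+h-m(s)>0 .
\]
Thus $A_*+s\succ0$ for all these $s$, which gives $A_*\succeq rI$. The left side of the display is $1/S_*(s)$, so $S_*\le S$ on this range. For $s\ge\theta$, the first inequality in the display is reversed and both sides are positive. Hence $S_*\ge S$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:ext}}

Let $b=Av-hv=Hv-hv$. If $b=0$, then $x=e^{-ht}v$ and $r\le h$. Also $2\int x\tp Hx\,dt=1$ and $\mathcal F_2(\nu)=J_2(h,\infty)$. The theorem then holds with $\ell=\infty$.

Suppose $b\ne0$. From $(H-\kappa I)(\eta I-H)\succeq0$ we get the Bhatia--Davis inequality \cite{BD}
\[
\norm b^2=v\tp H^2v-h^2\le(h-\kappa)(\eta-h)=c^2 .
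\]
In particular, $\kappa<h<\eta$.

Expand the squares in \eqref{F1} and \eqref{F2}, using $\int ff'\,dt=-1/2$. There are constants $k_0\ge0$, $k_1>0$, $k_2$ and $\theta\ge0$, depending only on $h,\kappa,\eta,N,\rho,\rho'$, such that
\begin{align*}
\mathcal F(\nu)&=k_0\int f\,dt+k_1\int(f'^2+\theta^2f^2)\,dt+k_2\\
&=k_0S(0)+k_1\iint\mathcal K(\lambda,s)\,d\nu(\lambda)\,d\nu(s)+k_2,
\end{align*}
where
\[
\mathcal K(\lambda,s)=\frac{\lambda s+\theta^2}{\lambda+s}=s-\frac{s^2-\theta^2}{\lambda+s}.
\]
Apply Lemma \ref{lem:quad} with this $\theta$. Since $\mathcal K$ is symmetric and both measures have mass one,
\[
\mathcal F(\nu)-\mathcal F(\nu_*)=k_0\big(S(0)-S_*(0)\big)+k_1\int(s^2-\theta^2)\big(S_*(s)-S(s)\big)\,d(\nu+\nu_*)(s)\ \ge\ 0 .
\]

Finally, $A_*\succeq rI\succeq\kappa I$ gives $(h-\kappa)(g-\kappa)\ge c^2$. Hence $\ell:=g+h-\kappa-\eta\ge0$, and $A_*$ is the matrix \eqref{Astar} for the pair $(h,\ell)$. Therefore $r_*(h,\ell)\ge r$ and $\mathcal F(\nu_*)=\frac{1-\rho}NJ_1+\rho'J_2$. Together with \eqref{comb}, this proves both parts. \qed

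\subsection{Proof of Corollary \ref{cor:three}}\label{app:three}

Scale so that $\kappa=1$ and $\eta=K$. Put $\tau=N\rho$ and $\zeta=((1+\tau)/K)^{1/3}$. We must show that $\inf N\cE\asymp1/N+\zeta+\tau/\sqrt K$. Expanding the square in \eqref{F2}, and using \eqref{lap} and (P3), gives
\begin{equation}\label{J2b}
(1+\sqrt K)^2J_2=\frac KT+hy+K\Big(\frac1T+\frac{g^2}{TD}\Big)+2\sqrt K .
\end{equation}
Also $(\theta_0f_*-f_*')^2\ge-4\theta_0f_*f_*'$, so $J_2\ge\Psi(K)\ge K^{-1/2}$.

\subsubsection{Lower bound}

By \eqref{al}, $x\tp\Gamma x\ge x\tp Hx$, so \eqref{scalar} gives $N\cE\ge1/N$. Theorem \ref{thm:ext}(b) gives $N\cE\ge J_1/2+\tau J_2\ge\tau/\sqrt K$. It remains to prove $N\cE\ge\zeta/32$.

If $y>1/2$ or $\ell=\infty$, then $N\cE\ge1/4+\tau/\sqrt K\ge(1+\tau/K)/4\ge\zeta/4$.

If $y\le1/2$, then $g\ge T/2$ and $K\le T\le4K$. Thus \eqref{J2b} gives $J_2\ge q/16$. By \eqref{yq},
\[
N\cE\ge\frac y4+\frac{(1+\tau)q}{16}.
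\]
When $q\ge1/2$, this is at least $\zeta/32$. When $q<1/2$, we use $1/q=1+\ell h/K\le1+4Ky^2$ to get $qy^2\ge1/(8K)$. The arithmetic--geometric mean inequality then gives
\[
N\cE\ge3\Big(\frac y8\cdot\frac y8\cdot\frac{(1+\tau)q}{16}\Big)^{1/3}\ge\frac\zeta7 .
\]

\subsubsection{Upper bound}

Take an aligned two-class network with $0<\ell\le K$ and $\varphi=\lceil N\varphi_0\rceil/N$, where $0<\varphi_0\le1$. Then $\varphi K\le h\le\varphi K+1$ and $K\le T\le3K$. Using \eqref{J2b} for the last inequality,
\[
y\le\varphi+\frac{1+\ell}K,\qquad q\le\frac1{\ell\varphi_0},\qquad J_2\le\varphi y+3q+\frac5{\sqrt K}.
\]
Therefore
\[
N\cE\le(1+\tau\varphi)\,y+3(1+\tau)\,q+5\tau/\sqrt K .
\]
Let $\omega=(1+\tau)/\sqrt K$.
\begin{itemize}
\item If $\omega\le1$, take $\varphi_0=\min\{\zeta,1/(1+\tau)\}$ and $\ell=K\max\{\zeta,\omega\}\le K$. Then $\tau\varphi\le2$, $y\le1/N+3\zeta+\omega$, and $(1+\tau)q\le\max\{\zeta,\omega\}$.
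\item If $\omega>1$, take $\varphi_0=K^{-1/2}$ and $\ell=K$. Then $1+\tau\varphi\le3\omega$, $y\le1$, and $(1+\tau)q\le\omega$.
\end{itemize}
In both cases $N\cE=O(1/N+\zeta+\omega)$. Since $\omega\le\zeta+\tau/\sqrt K$, the first statement follows.

For the statement under (B$_0$), the lower bound follows from Theorem \ref{thm:reg} and Corollary \ref{cor:cube}. For the upper bound, use the construction above with $\rho=0$ in every coordinate. \qed

\subsection{Proof of Theorem \ref{thm:rel}}\label{app:rel}

\subsubsection{Relative rules}

Let $z^0_{i,t}$ be the error of node $i$ when all inputs are zero, with the same noise and initial condition. Then
\[
w_{i,t}-w^*=z^0_{i,t}+\int_0^te^{-H_i(t-s)}q_{i,s}\,ds .
\]
Let $\mathcal D_t$ be the $\sigma$-field generated by the differences $z^0_{j,s}-z^0_{1,s}$ for $s\le t$. The actual differences solve a Volterra equation driven by these uncoupled differences. By the Lipschitz assumption and Picard iteration, they are adapted to $(\mathcal D_t)$. Consequently, $\hat w_t-w^*-z^0_{1,t}$ is $\mathcal D_t$-measurable.

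Let $M^0_i$ be the part of $M_i$ driven by $B_i$. Its covariance rate is $\gamma Q_i$, and $Q_i\succeq(1-\rho)H_i$. For a smooth scalar function $\phi$ with $\phi(0)=0$, define
\[
Z=\frac1\gamma\sum_i\int_0^tu\tp\big(\phi'(s)I+\phi(s)H_i\big)Q_i^{-1}\,dM^0_{i,s}.
\]
For every $i$ and every $s\le t$,
\[
\E[Z\,z^0_{i,s}]=\int_0^se^{-H_i(s-s')}\big(\phi'(s')I+\phi(s')H_i\big)u\,ds'=\phi(s)u .
\]
The right side does not depend on $i$. Thus $Z$ is uncorrelated with all the uncoupled differences, and by joint Gaussianity it is independent of $\mathcal D_t$. We may assume that $u\tp(\hat w_t-w^*)$ has a finite second moment. It then follows that $\E[Z\,u\tp(\hat w_t-w^*)]=\phi(t)$.

Put $S_\pm=\sum_iu\tp H_i^{\pm1}u$ and $\omega=\sqrt{S_+/S_-}\ge\kappa$, and choose $\phi(s)=\sinh\omega s$. Then
\[
\gamma(1-\rho)\E[Z^2]\le\int_0^t\big(S_-\phi'^2+2N\phi\phi'+S_+\phi^2\big)ds=\phi(t)^2\big(N+\sqrt{S_+S_-}\coth\omega t\big).
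\]
From $H_i+\kappa\eta H_i^{-1}\preceq(\kappa+\eta)I$ we get the Kantorovich inequality $2\theta_0\sqrt{S_+S_-}\le N(\kappa+\eta)$. Equivalently, $N+\sqrt{S_+S_-}\le2N/\Psi(K)$. By Cauchy--Schwarz,
\[
\E\big[(u\tp(\hat w_t-w^*))^2\big]\ge\frac{\phi(t)^2}{\E[Z^2]}\ge\frac{\gamma(1-\rho)}{2N}\Psi(K)\tanh(\kappa t).
\]

\subsubsection{Aligned noise and sharpness}

Along $u$, the drift of \eqref{sde} is an $N\times N$ matrix $M$ with nonpositive off-diagonal entries and $M\one=(h_i)_i$. Let $\pi(t)=e^{-tM\tp}\alpha\ge0$ and $f=\sum_i\pi_i$. Then $f(0)=1$, $-f'=\sum_ih_i\pi_i$, and $f\to0$. The It\^o isometry, (A$_\rho$) and Cauchy--Schwarz give
\[
\cE(u)=2\int\sum_{i,j}\pi_i\pi_j\,u\tp\Gamma_{ij}u\,dt\ge2\Big(\frac{1-\rho}N+\rho\Big)\int\Big(\sum_i\sqrt{h_i}\,\pi_i\Big)^2dt .
\]
By (P5), the last integrand is at least $(\theta_0f-f')^2/(\sqrt\kappa+\sqrt\eta)^2\ge-\Psi(K)ff'$. Since $-2\int ff'\,dt=1$, part (b) follows.

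For sharpness, conjugation by $\diag(\sqrt{\alpha_i})$ makes $M$ symmetric. By (P4), as $\delta\to\infty$,
\[
\pi(t)\to\alpha\,e^{-t\sum_i\alpha_ih_i}\ \text{ in }L^2,\qquad\cE\to\frac{\alpha\tp\Gamma\alpha}{\sum_i\alpha_ih_i}.
\]
Take $\varphi=1/2$ and $\hat\alpha_i=h_i^{-1/2}$. Then $(\sum_ih_i^{1/2})(\sum_ih_i^{-1/2})=N^2/\Psi(K)$. The limit is $\frac{1-\rho}N\Psi(K)$ in the balanced case and $(\frac{1-\rho}N+\rho)\Psi(K)$ in the aligned case. \qed

\subsection{Proof of Theorem \ref{thm:fl}}\label{app:fl}

\subsubsection{Upper bounds}

The choice $b_i=r/(N\bar\kappa)$ has speed $r$. Hence
\[
\Adv\le\frac{r/\bar\kappa}{N\bar\cE},\qquad r\le\bar\kappa .
\]
Corollary \ref{cor:cube} and Theorem \ref{thm:reg} give the bounds $1/\Phi(K)$ and $N/c_0$. The function $\Theta(s)/s=1+2(1-s)(\sqrt{1+1/s}-1)$ is decreasing on $(0,1]$. Therefore $\Theta(r/\eta)\ge(r/\bar\kappa)\Theta(\bar\kappa/\eta)$, which gives the second bound.

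For the bound $p$, choose $u$ with $u\tp\bar Hu=\bar\kappa$. Applying \eqref{F1} with $\kappa=0$,
\[
N\cE(u)\ge\frac2{\bar\kappa}\int f'^2dt=\frac1{\bar\kappa}\iint\frac{2\lambda s}{\lambda+s}\,d\nu(\lambda)\,d\nu(s)\ge\frac r{\bar\kappa}.
\]
Since $\bar\cE\ge\cE(u)/p$, we obtain $\Adv\le p$.

\subsubsection{Construction}

Start with a two-class network with $\rho=0$, $0<\varphi<1$ and rates $(h_1,\dots,h_N)$. Choose $h_0>0$ with $\kappa\le h_0\le r_*$, and an integer $m\ge1$. We build an instance on the same graph, in dimension $p=mN+1$, with diagonal matrices $H_i=\diag_k(h_{ik})$. In one coordinate every node has rate $h_0$. The other coordinates carry the $N$ cyclic shifts of $(h_1,\dots,h_N)$, each repeated $m$ times. This is realized by $X_i=H_i^{1/2}$, $\mu_i=\sigma_i=1$ and $\Lambda_i=0$.

The coordinates decouple, so Lemma \ref{lem:two} gives
\[
r=\bar\kappa=h_0,\qquad p\,\bar\cE=\frac{1+(p-1)J_1}N .
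\]
For FL, the speed constraint in the first coordinate forces $\sum_ib_i\ge1$. The sum of its normalized errors over the coordinates is
\[
\sum_{k=1}^p\frac{\sum_ib_i^2h_{ik}}{\sum_ib_ih_{ik}}.
\]
Each term is a convex quadratic divided by a positive linear function, and hence is convex in $b$. The sum and the convex feasible set are both invariant under cyclic shifts of $b$. Replacing every $b_i$ by their mean therefore preserves feasibility and does not increase the sum. The minimum is thus $p/N$, attained at $b_i=1/N$, and
\begin{equation}\label{adv}
\Adv=\frac p{1+(p-1)J_1}.
\end{equation}
As $m\to\infty$ this tends to $1/J_1$. The networks in the proof of Corollary \ref{cor:cube} now give the two exact suprema. For the first, take $h_0=\kappa$. For the second, take $h_0$ equal to the prescribed $\bar\kappa<\eta$ and a network with $r_*\ge\bar\kappa$. If $\bar\kappa=\eta$, the second bound is $1$, which a single scalar node attains.

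For the last statement, let $n=\lfloor\min\{p-1,N,K^{1/3}\}\rfloor$, so that $n+1\ge\min\{p,N,K^{1/3}\}$. If $n\le1$, a single scalar node suffices. Otherwise use $n$ nodes, one of them fast, with $\kappa=h_0=1$, $\eta=n^3$, $\ell=n^2$ and $m=1$. Then $n^2\le h\le n^2+1$, so $y\le2/n$ and $q\le1/n$. By \eqref{yq}, $J_1\le3/n$, and \eqref{adv} gives $\Adv\ge(n+1)/4$. \qed

\end{document}
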